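\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\capa}{{\sf Cap}}
\newcommand{\gap}{{\rm Gap}}
\newcommand{\avg}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bfa}{{\boldsymbol a}}
\newcommand{\bfb}{{\boldsymbol b}}
\newcommand{\bfy}{{\boldsymbol y}}

\title{Capacity of Locally Recoverable Codes over\\ Large-Alphabet Symmetric Channels is Uncomputable}
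\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A code has locality $r$ if each symbol of a codeword is a function of at most $r$ other symbols. Mazumdar asked how much Shannon capacity is lost to this constraint, and gave formulas and bounds for binary-input symmetric channels. We show that, when arbitrary finite alphabets and nonlinear codes are allowed, the question has no algorithmic answer. For every fixed $r\ge2$, no algorithm takes a symmetric discrete memoryless channel with rational transition probabilities and an accuracy $\epsilon$, and returns its capacity with locality $r$ to within $\epsilon$. For $r=1$ such an algorithm exists. For $r\ge2$ and symmetric channels with algebraic transition probabilities, it is also undecidable whether locality costs any capacity at all. On some of these channels it costs nothing, although no fixed inner code attains the capacity. The main tool is a channel that forces every code close to Shannon capacity to have a repair graph of prescribed local shape.
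\end{abstract}

\section{Introduction}

Locally recoverable codes allow a lost symbol to be rebuilt from a few surviving ones \cite{GHSY,PD}. Their rate and minimum distance have been studied extensively, see for example \cite{TB,CM}. We use the standard definition, which assumes neither linearity nor disjoint repair groups. Write $[n]=\{1,\dots,n\}$, and let $x_S$ be the restriction of a vector $x$ to the coordinates in $S$.

\begin{definition}\label{def1}
A code $\cC\subseteq\cX^n$ is a \emph{locally recoverable code} (LRC) with \emph{locality} $r$ if for each $i\in[n]$ there is a set $\cR_i\subseteq[n]$, with $i\in\cR_i$ and $|\cR_i|\le r+1$, such that $x_i$ is a function of $x_{\cR_i\setminus\{i\}}$ for $x\in\cC$. The digraph with arcs from each $i$ to the elements of $\cR_i\setminus\{i\}$ is a \emph{repair graph} of $\cC$.
\end{definition}

A second notion, due to \cite{PKLK}, imposes a condition on the whole repair group.

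\begin{definition}\label{def2}
A code has \emph{$(\rho,r)$ locality} if each coordinate $i$ lies in a set $\cR_i$ of size at most $r+\rho-1$ on which the code has minimum distance at least $\rho$.
\end{definition}

For $\rho=2$, Definition~\ref{def2} implies Definition~\ref{def1}. The two agree for codes that are linear over a field $\cX$.

Let $W$ be a discrete memoryless channel (DMC) with Shannon capacity $\capa(W)$. Following Mazumdar \cite{Maz}, let $\capa(W,r)$ and $\capa(W,r,\rho)$ be its capacities when the code must satisfy Definition~\ref{def1} and Definition~\ref{def2} respectively, and put
\[
\gap(W,r)=\capa(W)-\capa(W,r).
\]
The order of the locality needed to approach capacity on the binary erasure channel was found in \cite{MCW}. In \cite{Maz} the gap of that channel is shown to be exactly $(1-p)^{r+1}/(r+1)$, where $p$ is the erasure probability, and explicit upper and lower bounds are given for all binary-input symmetric channels. The codes used there concatenate a random outer code with a parity check on $r+1$ symbols. The paper ends by asking for the extension to larger alphabets, which it expects to be unproblematic.

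One might therefore hope for a general formula for $\capa(W,r)$, perhaps a maximum of mutual information over one repair group or over a bounded number of groups. We prove that no formula that can be evaluated by an algorithm exists. This is so even for channels that are symmetric in Gallager's sense, whose Shannon capacity has a closed form.

\begin{theorem}\label{thm:main}
Fix $r\ge2$. Given a Turing machine $\mathsf M$, one can compute a symmetric DMC $W$ with positive rational transition probabilities, and rationals $\theta_0<\theta_1$, such that
\[
\capa(W,r)>\theta_1\ \text{ if $\mathsf M$ halts},\qquad
\capa(W,r)<\theta_0\ \text{ otherwise}.
\]
In particular, no algorithm computes $\capa(W,r)$ to within $\epsilon$ from such a channel $W$ and a rational $\epsilon>0$.
\end{theorem}

The range of $r$ is best possible, since $\capa(W,1)$ is computable (Proposition~\ref{prop:one}). Our second result concerns channels on which locality is free.

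\begin{theorem}\label{thm:zero}
Fix $r\ge2$, and consider symmetric DMCs whose transition probabilities are positive algebraic numbers.
\begin{enumerate}
\item[(a)] It is undecidable whether $\gap(W,r)=0$.
\item[(b)] There is such a channel with $\gap(W,r)=0$ for which $I(X;Y)<n\,\capa(W)$ for every $n$ and every input $X$ supported on an LRC of length $n$ and locality $r$.
\item[(c)] The same channel has $\capa(W,r,2)<\capa(W,r)$.
\end{enumerate}
\end{theorem}

Part (b) says that concatenation with a fixed inner code, of any length, can fail to attain $\capa(W,r)$. Part (c) says that the two definitions of single-erasure locality give different capacities. Table~\ref{tab} places these results next to those of \cite{Maz}.

\begin{table}[htbp]
\centering
\caption{The capacity $\capa(W,r)$ in \cite{Maz} and in this paper\label{tab}}
\medskip
\begin{tabular}{|l|c|l|}
\hline
\textbf{Channels} & \textbf{Locality} & \textbf{Result}\\
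\hline\hline
Binary erasure & any $r$ & closed form \cite{Maz}\\
\hline
Binary-input symmetric & any $r$ & explicit bounds \cite{Maz}\\
\hline
All DMCs & $r=1$ & computable (Proposition~\ref{prop:one})\\
\hline
Symmetric, all finite alphabets & each $r\ge2$ & uncomputable (Theorem~\ref{thm:main})\\
\hline
\end{tabular}
\end{table}

In Theorem~\ref{thm:main} both the alphabets and the difference $\theta_1-\theta_0$ depend on $\mathsf M$. We make no claim about a fixed alphabet or a fixed accuracy, and we do not exhibit a single channel whose LRC capacity is a noncomputable number.

Undecidability is known for channels with memory \cite{EPG}, for network coding \cite{Li}, and, recently, for quantum channels and several network models \cite{Qu,Ga}. Here there is one sender, one receiver and a classical memoryless channel. The difficulty comes entirely from the freedom to choose the repair graph. Cs\'oka \cite{Cs} proved that it is undecidable whether finite graphs can satisfy a given local rule at almost all vertices. The approximation version is undecidable by the work of Bowen, Chapman, Lubotzky and Vidick on the Aldous--Lyons conjecture \cite{BCLV,BCV}. We use their theorem for Theorem~\ref{thm:main}, as \cite{Qu} does for the quantum capacity. Theorem~\ref{thm:zero} instead uses a classical result of Kharlampovich \cite{Kh}.

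Our contribution is a way for a memoryless channel to enforce such a local rule. On our channels, an input attains Shannon capacity exactly when the outputs are independent and uniform. The redundancy needed for repair must therefore be invisible at the output. An input symbol consists of several letters, each associated with a real number, and the channel reveals noisy values of rational functions of these numbers. By Lagrange interpolation, copies of one letter stored in different symbols can be invisible. For generic numbers, a dimension count shows that repair by any method other than copying is visible. Further outputs then expose the copies whenever they are arranged in a forbidden pattern.

Section~\ref{sec:con} collects the definitions and the results that we cite. Section~\ref{sec:channel} constructs the channel, and Section~\ref{sec:tests} relates its gap to capacity to a problem about permutations. Section~\ref{sec:final} deduces Theorems~\ref{thm:main} and~\ref{thm:zero}.

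\section{Some Coding and Computability Concepts}\label{sec:con}

Logarithms are to base $2$. A DMC has finite alphabets $\cX$ and $\cY$, and the rows of its transition matrix are indexed by $\cX$. It is \emph{symmetric} \cite{Gal} if the columns can be divided into blocks such that, within each block, the rows are permutations of one another and so are the columns. An algebraic number is specified by an integer polynomial and an isolating interval. The output corresponding to an input vector $X$ is always denoted by $Y$.

As in \cite{Maz},
\[
\capa(W,r)=\inf_{\epsilon>0}\ \limsup_{n\to\infty}\ \max_{\cC}\frac{\log|\cC|}{n},
\]
where $\cC\subseteq\cX^n$ ranges over LRCs with locality $r$ that can be decoded with average error probability less than $\epsilon$. Call a random vector \emph{$r$-local} if its support is an LRC with locality $r$, and put
\[
C_n(W,r)=\frac1n\max\{I(X;Y): X\in\cX^n\text{ is $r$-local}\}.
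\]
There are finitely many possible supports, so $C_n(W,r)$ can be computed to any accuracy.

\begin{proposition}\label{prop:multi}
$\capa(W,r)=\sup_nC_n(W,r)$.
\end{proposition}

\begin{proof}
The upper bound is Fano's inequality for a uniformly chosen codeword. The lower bound is the concatenation argument of \cite{Maz}. Regard the support of an $r$-local vector of length $n$ as the input alphabet of $n$ uses of $W$, and apply the channel coding theorem. The resulting codes have locality $r$. Other lengths are obtained by appending fewer than $n$ constant symbols.
\end{proof}

Next we describe subgroup tests. A \emph{test} $\cT=(s,K,\cP)$ consists of an integer $s\ge1$, a finite nonempty set $K$ of words over $\{\pm1,\dots,\pm s\}$, and a family $\cP$ of subsets of $K$. An \emph{action} is a tuple of permutations $\sigma_1,\dots,\sigma_s$ of a finite nonempty set $\Omega$. Put $\sigma_0=\mathrm{id}$ and $\sigma_{-y}=\sigma_y^{-1}$, and for a word $\bfy=y_1\cdots y_j$ put $\sigma_\bfy=\sigma_{y_1}\circ\dots\circ\sigma_{y_j}$. A point $\omega\in\Omega$ \emph{passes} if
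\[
\{\bfy\in K:\sigma_\bfy(\omega)=\omega\}\in\cP .
\]
The action is \emph{perfect} if every point passes. The \emph{defect} $\delta(\cT)$ is the infimum, over all actions, of the fraction of points that do not pass.

\begin{proposition}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 2.31]{BCV}}]\label{prop:AL}
Given a Turing machine $\mathsf M$, one can compute a test $\cT$ and a rational $\gamma>0$ with the following properties. If $\mathsf M$ halts, then $\cT$ has a perfect action. Otherwise $\delta(\cT)\ge\gamma$.
\end{proposition}

In \cite{BCLV} a test is a probability distribution on finitely many conditions of the above kind. We take the conjunction of the conditions that have positive probability. This preserves perfect actions and cannot decrease the probability of failure.

\begin{proposition}[\cite{Kh}]\label{prop:Kh}
There is a finitely presented solvable group whose word problem is undecidable.
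\end{proposition}

Finally, we need two notions that describe repair locally. Fix $r\ge2$. All digraphs are finite, have no loops or repeated arcs, and have out-degrees at most $r$.

\begin{definition}
A \emph{pattern} is a digraph $F$, connected when directions are ignored, together with a nonempty set of \emph{inner} vertices that includes the tail of every arc. A \emph{short star} is a pattern with a single inner vertex, of out-degree less than $r$ (possibly zero). A random vector $X$ \emph{obeys} $F$ on a set $S$ of coordinates if $S$ can be identified with the vertex set of $F$ in such a way that, for each inner $i$, $X_i$ is a function of the coordinates at the out-neighbors of $i$.
\end{definition}

\begin{definition}
A \emph{layout} with $m$ slots on a finite set $V$ of nodes is a map $\lambda$ from $V\times[m]$ to a set of \emph{packets} such that $\lambda(\cdot,p)$ is injective for each $p\in[m]$. Node $v$ \emph{holds} the packets $\lambda(v,p)$. A set $U\subseteq V\setminus\{v\}$ \emph{covers} $v$ if each packet held by $v$ is held by a node of $U$. A \emph{copy} of a pattern $F$ is an injection $\iota$ from its vertices to $V$ such that, for each inner $i$, the images of the out-neighbors of $i$ cover $\iota(i)$.
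\end{definition}

Layouts describe repair by plain copying, as in fractional repetition codes \cite{ER}.

\section{A Symmetric Channel that Restricts the Repair Graph}\label{sec:channel}

For a set $S$ of coordinates let
\[
D(Y_S)=|S|\log|\cY|-H(Y_S),
\]
the divergence of the law of $Y_S$ from the uniform distribution. The following theorem is our main tool.

\begin{theorem}\label{thm:channel}
Let $r\ge2$ and $m\ge1$, and let $\cF$ be a finite family of patterns that includes all short stars. One can compute a symmetric DMC $W$ with positive algebraic transition probabilities, and a rational $c>0$, with the following properties.
\begin{enumerate}
\item[(a)] $\capa(W)\le1$, and $I(X;Y)=n\,\capa(W)-D(Y)$ for every input $X$ of length $n$.
\item[(b)] If $X$ obeys a pattern of $\cF$ on $S$, then $D(Y_S)\ge c$.
\item[(c)] Take a layout with $m$ slots on $V$ in which each node is covered by at most $r$ nodes. If $V'\subseteq V$ contains no copy of a pattern of $\cF$, then there is an $r$-local input $X\in\cX^V$ with $D(Y_{V'})=0$.
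\end{enumerate}
\end{theorem}

Part (b) is a converse bound and part (c) is an achievability result. We prove them after describing the channel.

\subsection{A polynomial that detects repair without copying}

\begin{lemma}\label{lem:poly}
For every $t\ge1$ one can compute a constant $B_t$ with the following property. Let $\cA$ be a set of $N\ge2$ letters, each assigned a nonempty open interval with rational endpoints. One can compute rationals $\alpha_a$ $(a\in\cA)$ in these intervals and, for every $0\le j\le t$ and every $\phi:\cA^j\to\cA$, a polynomial $P_\phi\in\Q[z_0,\dots,z_j]$ such that:
\begin{enumerate}
\item[(i)] $P_\phi(0,\dots,0)=1$;
\item[(ii)] $P_\phi$ has degree at most $B_tN^{t/(t+1)}\log N$ in each variable;
\item[(iii)] $P_\phi(\alpha_{a_0},\dots,\alpha_{a_j})=0$ whenever $a_0=\phi(a_1,\dots,a_j)$ and $a_0\notin\{a_1,\dots,a_j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
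We first treat $\alpha=(\alpha_a)_{a\in\cA}$ as a family of indeterminates and work over the field $\Q(\alpha)$. Put $e=\lfloor N^{t/(t+1)}\rfloor$.

Let $l\le t$, let $\cA_0,\dots,\cA_l\subseteq\cA$ be pairwise disjoint, and let $\Gamma\subseteq\cA_0\times\dots\times\cA_l$ have at most $N^l$ elements. There are $(e+1)^{l+1}>N^l$ monomials in $z=(z_0,\dots,z_l)$ of degree at most $e$ in each variable. By linear algebra, and after clearing denominators, there is a nonzero $G\in\Q[\alpha,z]$ of degree at most $e$ in each $z_i$ with
\[
G(\alpha;\alpha_{a_0},\dots,\alpha_{a_l})=0\qquad\text{for all }(a_0,\dots,a_l)\in\Gamma .
\]
Choose $\xi\in\Q^{l+1}$ with $G(\alpha;\xi)\ne0$. Put $\alpha'_a=\alpha_a+\xi_i$ for $a\in\cA_i$, and $\alpha'_a=\alpha_a$ for all other letters. This is well defined because the sets $\cA_i$ are disjoint, and $\alpha\mapsto\alpha'$ is an automorphism of $\Q[\alpha]$. Hence
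\begin{equation}\label{eq:shift}
G(\alpha';z+\xi)\,/\,G(\alpha';\xi)
\end{equation}
is a polynomial in $z$ of degree at most $e$ in each variable. It equals $1$ at $z=0$ and vanishes at $(\alpha_{a_0},\dots,\alpha_{a_l})$ for all tuples in $\Gamma$.

We reduce to this situation by the usual perfect hashing argument. A uniformly random map $\cA\to\{0,\dots,t\}$ sends a given tuple $(a_0,\dots,a_l)$ of distinct letters to $(0,\dots,l)$ with probability at least $(t+1)^{-t-1}$. There are fewer than $N^{t+2}$ such tuples with $l\le t$. By the union bound, there is a family of $\lceil(t+2)(t+1)^{t+1}\ln N\rceil$ maps such that each tuple is sent to $(0,\dots,l)$ by one of them.

Now fix $\phi$, and classify the tuples in (iii) by the equalities among $a_1,\dots,a_j$. There are at most $t^t$ classes. In a class with $l$ distinct values among $a_1,\dots,a_j$, keep $a_0$ and the first occurrence of each value. The shortened tuples have distinct entries, and there are at most $N^l$ of them because $a_0$ is determined by the other entries. Each map in our family selects a subset $\Gamma$ of the kind treated above. Let $P_\phi$ be the product of the polynomials \eqref{eq:shift}, in the retained variables, over all classes and all maps. It satisfies (i)--(iii).

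Only finitely many nonzero denominators have been used, over all $\phi$. Their product does not vanish identically on the given open box. A search finds a rational point of the box at which it is nonzero, and we specialize $\alpha$ to that point.
\end{proof}

\subsection{The channel: Proof of Theorem~\ref{thm:channel}(a)}

Let $k$ be the largest number of vertices of a pattern in $\cF$. A \emph{color} is an element of $[m^{2k}]$.

\paragraph{Wirings.}
A \emph{wiring} $w$ of a pattern $F\in\cF$ consists of a color for each vertex of $F$ and, for each inner vertex $i$ and each slot $p\in[m]$, a \emph{link} from $(i,p)$ to a pair $(j,p')$, where $j$ is an out-neighbor of $i$ and $p'\in[m]$. A link records a place from which the content of a slot can be copied.

We associate with $w$ a pattern $F_w$ and a set of links $E_w$. If every inner vertex has links to $r$ different vertices, let $F_w=F$ and let $E_w$ consist of all links. Otherwise fix an inner vertex whose links go to fewer than $r$ vertices, let $E_w$ consist of its $m$ links, and let $F_w$ be the short star that they span. In both cases $F_w\in\cF$, every arc of $F_w$ carries a link of $E_w$, and every slot of every inner vertex of $F_w$ starts a link of $E_w$.

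\paragraph{Letters.}
A \emph{label} consists of a color and one sign $\pm1$ for every pair $(w,e)$, where $w$ is a wiring of a pattern in $\cF$ and $e\in E_w$. Let $\cH$ be the set of labels. For an integer $d\ge1$ put
\[
\cA=\cH\times\{0,1,\dots,md\},\qquad N=|\cH|(md+1).
\]
Write $\mathrm{col}(a)$ and $\chi_{w,e}(a)$ for the color and the signs in the label of $a\in\cA$. Let $t=rm$. Since $\cH$ does not depend on $d$, we can choose $d$ so large that
\begin{equation}\label{eq:d}
d\ge km\,2^{t}B_tN^{t/(t+1)}\log N .
\end{equation}
Apply Lemma~\ref{lem:poly} with the interval $(j,j+1)$ assigned to each letter $(h,j)$. For $p\in[m]$ define
\[
Q_p(z)=\prod_{l=(p-1)d+1}^{pd}\Big(1-\frac zl\Big),\qquad
f_{p,0}(a)=1,\qquad
f_{p,\nu}(a)=\frac{\alpha_a^{\nu}}{Q_p(\alpha_a)}\quad(1\le\nu\le d).
\]

\begin{lemma}\label{lem:weights}
For each label $h$ there is a probability distribution $\mu_h$, whose support is the set of letters with label $h$, such that
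\[
\avg_{a\sim\mu_h}\prod_{p=1}^mf_{p,\nu_p}(a)=0\qquad\text{unless }\nu_1=\dots=\nu_m=0 .
\]
\end{lemma}

\begin{proof}
Write $\alpha_j=\alpha_{(h,j)}$ and $Q=Q_1\cdots Q_m$, and set
\[
\mu_h(h,j)=Q(\alpha_j)\prod_{l\ne j}\frac{\alpha_l}{\alpha_l-\alpha_j}.
\]
Both $Q(\alpha_j)$ and the product over $l$ have sign $(-1)^j$, so these weights are positive. For every polynomial $P$ of degree at most $md$, Lagrange interpolation gives
\[
\sum_{j=0}^{md}\mu_h(h,j)\frac{P(\alpha_j)}{Q(\alpha_j)}=P(0).
\]
The choice $P=Q$ shows that the weights sum to one. The product in the lemma has the form $P/Q$ with $\deg P\le md$, and $P(0)=0$ if some $\nu_p$ is positive.
\end{proof}

\paragraph{Example.}
To illustrate Lemma~\ref{lem:weights} alone, take $m=2$, $d=1$ and the points $\frac12,\frac32,\frac52$. The weights are $\frac1{64}(45,10,9)$, and
\[
f_{1,1}=(1,-3,-\tfrac53),\qquad f_{2,1}=(\tfrac23,6,-10).
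\]
The two functions and their product have mean zero. So two noisy signs, with conditional means proportional to $f_{1,1}(a)$ and $f_{2,1}(a)$, are independent and uniform even though they are generated from the same letter $a$.

\paragraph{The functions that the channel reveals.}
Let $\bfa=(a_1,\dots,a_m)\in\cA^m$. For a wiring $w$ and a vertex $i$ of $F_w$ put
\[
\psi_{w,i}(\bfa)=\mathbf 1\{\mathrm{col}(a_1)\text{ is the color of $i$ in $w$}\}
\prod_{\substack{e\in E_w,\ p\in[m]\\(i,p)\text{ is an end of }e}}\chi_{w,e}(a_p).
\]
Let $\cM$ be the finite indexed family of all formal products
\begin{equation}\label{eq:mono}
u(\bfa)=\prod_{p=1}^mf_{p,\nu_p}(a_p)\prod_{w\in\Lambda}\psi_{w,i_w}(\bfa).
\end{equation}
Here $\Lambda$ is a set of wirings, $i_w$ is one vertex of $F_w$ for each $w\in\Lambda$, and the case where $\Lambda=\emptyset$ and all $\nu_p=0$ is excluded.

Choose $a_1,\dots,a_m$ independently, each by drawing a uniform label $h$ and then a letter from $\mu_h$. This distribution has full support, and every $u\in\cM$ has mean zero under it. If some $\nu_p>0$, this follows from Lemma~\ref{lem:weights} after conditioning on the labels. Otherwise some uniform sign $\chi_{w,e}(a_p)$ occurs exactly once in \eqref{eq:mono}.

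For a symmetric channel we need mean zero under the uniform distribution, so we rescale. By the last paragraph, the convex set of functions $\zeta\in\operatorname{span}_{\mathbb R}\cM$ with $\zeta>-1$ everywhere is bounded. The strictly concave function $\sum_{\bfa}\log(1+\zeta(\bfa))$ tends to $-\infty$ at its boundary. Let $\zeta$ be the unique maximizer, that is, the analytic center of the set. Differentiating in the direction $u$ gives
\begin{equation}\label{eq:center}
\sum_{\bfa\in\cA^m}\bar u(\bfa)=0\quad\text{for all }u\in\cM,\qquad\text{where }\bar u=\frac{u}{1+\zeta}.
\end{equation}
Thus $\zeta$ is the unique solution of a system of polynomial equations and inequalities over $\Q$. Its values are algebraic and can be computed by quantifier elimination.

\paragraph{The transition matrix.}
Identify $\cA^m$ with $\Z_q$, where $q=N^m$, in any way. By \eqref{eq:center}, for a sufficiently small rational $\eta>0$, partial sums give functions $\Phi_u:\Z_q\to(-1,1)$ with algebraic values and
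\[
\Phi_u(\bfa+1)-\Phi_u(\bfa)=2\eta\,\bar u(\bfa)\qquad(u\in\cM,\ \bfa\in\Z_q).
\]
Let $j\mapsto j^*$ be the permutation of $\Z_q$ that exchanges $0$ and $1$ and fixes the other elements. The alphabets are
\[
\cX=\cA^m\times\{\pm1\}^m,\qquad\cY=\cM\times\Z_q\times\{\pm1\},
\]
so each of the $m$ slots of an input symbol holds a letter and a bit. Define
\begin{equation}\label{eq:W}
W(u,j,\varepsilon\mid\bfa,\bfb)=\frac1{|\cY|}\cdot
\begin{cases}
1+\varepsilon\,\Phi_u(\bfa+j),&b_1=+1,\\
1-\varepsilon\,\Phi_u(\bfa+j^*),&b_1=-1.
\end{cases}
\end{equation}

Fix $u$ and consider the corresponding block of columns. Each row of the block lists the $2q$ numbers $(1\pm\Phi_u(l))/|\cY|$, $l\in\Z_q$, once. Each column lists them $2^{m-1}$ times. Hence $W$ is symmetric, the uniform input gives the uniform output, and all rows have the same entropy $H_0$. It follows that
\[
\capa(W)=\log|\cY|-H_0,\qquad I(X;Y)=H(Y)-nH_0=n\,\capa(W)-D(Y).
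\]
The pair $(u,j)$ is independent of the input, so $\capa(W)\le1$. This proves part (a).

\subsection{Converse Bound: Proof of Theorem~\ref{thm:channel}(b)}

We construct a function of $Y_S$ that has mean $0$, but would have mean $1$ if $Y_S$ were uniform.

\begin{proof}
Identify $S$ with the vertex set of $F\in\cF$, and write the input at $i$ as $(\bfa_i,\bfb_i)$ with $\bfa_i=(a_{i,1},\dots,a_{i,m})$. Fix repair functions for the inner vertices, extended arbitrarily outside the support of $X$.

Consider an inner vertex $i$, a slot $p$, and one of the at most $2^t$ values of the bits at the out-neighbors of $i$. With these bits fixed, the repair function gives $a_{i,p}$ as a function $\phi$ of the at most $t$ letters at the out-neighbors. Write $P_\phi$ in the variables $z_{j,p'}$ that correspond to these slots, with $z_{i,p}$ as its first variable. Let $P$ be the product of all these polynomials. There are at most $km2^t$ factors, so by \eqref{eq:d} $P$ has degree at most $d$ in each variable. Also $P(0)=1$. Define
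\[
\Theta=\frac{P\big((\alpha_{a_{i,p}})_{i\in S,\,p\in[m]}\big)}{\prod_{i\in S}\prod_{p}Q_p(\alpha_{a_{i,p}})}\
\prod_{w}\Big(1-\prod_{i\in F_w}\psi_{w,i}(\bfa_i)\Big)\
\prod_{i\in S}\frac1{1+\zeta(\bfa_i)},
\]
where $w$ runs over the wirings of $F$.

We claim that $\Theta=0$ on the support of $X_S$. Take a point of the support at which $P\ne0$. By Lemma~\ref{lem:poly}, the letter in each slot of each inner vertex also occurs in a slot of one of its out-neighbors. Choose links accordingly and give each vertex $i$ the color $\mathrm{col}(a_{i,1})$. This is a wiring $w$. In $\prod_{i\in F_w}\psi_{w,i}(\bfa_i)$ all the indicators equal $1$, and each link contributes two equal signs. The product is therefore $1$, which proves the claim.

Next expand $\Theta$. Since $Q_p(0)=1$, the function $1/Q_p=1+(1-Q_p)/Q_p$ is $1$ plus a linear combination of $f_{p,1},\dots,f_{p,d}$. As $P(0)=1$, the first fraction in $\Theta$ is $1$ plus a combination of products $\prod_{i,p}f_{p,\nu_{i,p}}(a_{i,p})$ in which some $\nu_{i,p}$ is positive. Multiplying by the product over $w$ gives $1$ plus a combination of products $\prod_{i\in I}u_i(\bfa_i)$, with $\emptyset\ne I\subseteq S$ and $u_i\in\cM$. The last product in $\Theta$ turns each $u_i$ into $\bar u_i$. At each remaining vertex it contributes $1-\zeta/(1+\zeta)$, which is $1$ plus a combination of the functions $\bar u$. Hence
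\[
\Theta=1+\sum_{\emptyset\ne I\subseteq S}\ \sum_{(u_i)\in\cM^I}\gamma_{I,(u_i)}\prod_{i\in I}\bar u_i(\bfa_i)
\]
with computable coefficients $\gamma_{I,(u_i)}$.

For $u\in\cM$ define a function on $\cY$ by
\[
\hat u(u',j,\varepsilon)=\frac{|\cY|}{4\eta}\,\varepsilon\,\mathbf 1\{u'=u\}\big(\mathbf 1\{j=1\}-\mathbf 1\{j=0\}\big).
\]
It has mean zero under the uniform distribution. By \eqref{eq:W}, for either value of $b_1$, its mean given the input $(\bfa,\bfb)$ is $(\Phi_u(\bfa+1)-\Phi_u(\bfa))/(2\eta)=\bar u(\bfa)$.

Let $\hat\Theta:\cY^S\to\mathbb R$ be obtained from the expansion by replacing each $\bar u_i(\bfa_i)$ with $\hat u_i(y_i)$. Its uniform mean is $1$. Since the channel is memoryless, $\avg\,\hat\Theta(Y_S)=\avg\,\Theta=0$. The law of $Y_S$ is thus at $\ell_1$ distance at least $1/\max|\hat\Theta|$ from uniform, and Pinsker's inequality gives
\[
D(Y_S)\ge\frac1{2\max|\hat\Theta|^2}.
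\]
The function $\hat\Theta$ depends only on $F$ and the repair functions, for which there are finitely many choices. We can therefore compute a rational $c>0$ that works for all of them.
\end{proof}

\subsection{Achievability: Proof of Theorem~\ref{thm:channel}(c)}

We fill the packets of the layout with random contents, and show that a nonzero correlation at the output would produce a copy of a forbidden pattern.

\begin{proof}
Call two nodes adjacent if they hold a common packet. A packet is held by at most $m$ nodes, so this graph has degrees at most $m(m-1)$, and its balls of radius $k$ have at most $m^{2k}$ nodes. Color the nodes greedily so that distinct nodes within distance $k$ receive different colors.

Give the packet $\lambda(v,1)$ the color of $v$, and give all remaining packets color $1$. This is well defined because $\lambda(\cdot,1)$ is injective. Independently for each packet, complete its label $h$ with independent uniform signs and draw its letter from $\mu_h$. Let $A_v\in\cA^m$ be the tuple of letters in the slots of $v$. We claim that
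\begin{equation}\label{eq:moments}
\avg\prod_{v\in I}u_v(A_v)=0\qquad\text{for all }\emptyset\ne I\subseteq V'\text{ and }u_v\in\cM .
\end{equation}

Condition on all labels. The factors $\psi_{w,i}$ become constants, and the other factors split into a product over packets. Each packet occurs at most once in each slot number $p$, so its factor has the form treated in Lemma~\ref{lem:weights}. This proves \eqref{eq:moments} unless all exponents $\nu_p$ in all the $u_v$ are zero.

Suppose then that they are all zero and that the expectation is nonzero. Fix a wiring $w$ that occurs in one of the $u_v$. For each vertex $i$ of $F_w$, let $I_i$ be the set of $v\in I$ for which $u_v$ contains $\psi_{w,i}$. These sets are disjoint and not all empty. Every node of $I_i$ has the color of $i$, since otherwise the product vanishes.

Let $e\in E_w$ be a link from $(i,p)$ to $(j,p')$. The signs $\chi_{w,e}$ in the product are those of the packets $\lambda(v,p)$, $v\in I_i$, and those of the packets $\lambda(v',p')$, $v'\in I_j$. Neither list has repetitions. The signs are independent and uniform, so the two lists must consist of the same packets. We obtain a bijection $\pi_e:I_i\to I_j$ with
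\[
\lambda(v,p)=\lambda(\pi_e(v),p')\qquad(v\in I_i).
\]

The links of $E_w$ connect the vertices of $F_w$. Choose a spanning tree of links, start from a node of a nonempty $I_i$, and follow the bijections and their inverses along the tree. This selects a node $\iota(i)\in I_i$ for every vertex $i$ of $F_w$, and $\iota$ is injective. Now let $e\in E_w$ be any link, from $(i,p)$ to $(j,p')$. The nodes $\pi_e(\iota(i))$ and $\iota(j)$ are within distance $k$ and have the same color, so they are equal. Hence $\iota$ is a copy of $F_w\in\cF$ in $V'$. This contradiction proves \eqref{eq:moments}.

Now reweight the law of $(A_v)_{v\in V}$ by the positive density $\prod_{v\in V'}(1+\zeta(A_v))$. By \eqref{eq:moments} and linearity, the result is a probability law. Its expectation $\avg'$ satisfies, for $\emptyset\ne I\subseteq V'$,
\begin{equation}\label{eq:moments2}
\avg'\prod_{v\in I}\bar u_v(A_v)=\avg\prod_{v\in I}u_v(A_v)\prod_{v\in V'\setminus I}\big(1+\zeta(A_v)\big)=0 .
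\end{equation}
Draw the letters from this law, and attach an independent uniform bit to each packet. Let $X_v$ consist of the letters and bits of the packets in the slots of $v$. It is a function of the symbols at any set that covers $v$, so $X$ is $r$-local.

The first bits of different nodes belong to different packets. They are therefore independent of one another and of the letters. Averaging \eqref{eq:W} over $b_1$ gives $(1+\varepsilon\kappa_j\eta\,\bar u(\bfa))/|\cY|$, where $\kappa_1=1$, $\kappa_0=-1$, and $\kappa_j=0$ otherwise. Multiply these expressions over $v\in V'$ and apply \eqref{eq:moments2}. Every value of $Y_{V'}$ has probability $|\cY|^{-|V'|}$.
\end{proof}

\section{LRC Capacity and Subgroup Tests}\label{sec:tests}

We now choose $\cF$ so that the gap to capacity measures the defect of a given test.

\begin{theorem}\label{thm:reduction}
Given $r\ge2$ and a test $\cT$, one can compute a symmetric DMC $W$ of the form \eqref{eq:W}, with positive algebraic transition probabilities, and a rational $c_0>0$ such that
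\[
c_0\,\delta(\cT)\le\gap(W,r)\le\delta(\cT).
\]
Moreover, $C_n(W,r)=\capa(W)$ for some $n$ if and only if $\cT$ has a perfect action.
\end{theorem}

A repair graph has no labels, so the permutations must be read from its shape. Encoding labels by short cycles is a standard device, see for example \cite{Cs}. We need a version that works with out-degree two and admits a suitable layout.

Let $\cT=(s,K,\cP)$, let $n_0$ be the largest length of a word in $K$, and put $\ell=2s+1$ and $L=\ell+1$. Define two partial maps on the vertices of any digraph, using directed distance:
\begin{itemize}
\item $J(v)$ is the out-neighbor $v'$ of $v$ with $\operatorname{dist}(v',v)\ge\ell$ (possibly infinite), if there is exactly one;
\item $T(v)$ is the out-neighbor $v'$ of $v$ with $\operatorname{dist}(v',v)=\ell-1$, if there is exactly one.
\end{itemize}
For $-s\le y\le s$ put $g_y=J^L\circ T^{\,y\bmod\ell}$, where $0\le y\bmod\ell<\ell$. For a word $\bfy$, define $g_\bfy$ by composition. Every assertion about these maps includes the assertion that the values involved are defined.

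A vertex $u$ is an \emph{anchor} if $g_0(u)=u$ and $g_{-y}(g_y(u))=u$ for all $y$. A vertex $v$ is \emph{good} if, with $u=g_0(v)$,
\begin{itemize}
\item $g_\bfy(u)$ is an anchor for every word $\bfy$ of length at most $n_0$, including the empty word, and
\item $\{\bfy\in K:g_\bfy(u)=u\}\in\cP$.
\end{itemize}
Otherwise $v$ is \emph{bad}.

Let $R=2L(n_0+3)$. The \emph{ball} of $v$ is the following pattern. Its vertices are those at distance at most $R$ from $v$, its inner vertices are those at distance less than $R$, and its arcs are all the arcs that leave inner vertices. The definition of a good vertex follows walks of at most $L+2L(n_0+2)$ steps, and determining a step involves only paths of length at most $\ell$ from the current vertex. So the ball of $v$, rooted at $v$, determines whether $v$ is good.

Let $\cF$ consist of the short stars and the balls of all bad vertices of all digraphs, up to isomorphism. This family can be computed by listing the digraphs with at most $1+r+\dots+r^R$ vertices. Put
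\[
\Delta=(\ell+2)\ell^2,\qquad m=(r+2)\Delta .
\]
Let $W$ and $c$ be given by Theorem~\ref{thm:channel}, and let $k$ again be the largest size of a pattern in $\cF$. By Proposition~\ref{prop:multi} and Theorem~\ref{thm:channel}(a),
\begin{equation}\label{eq:gap}
\gap(W,r)=\inf\Big\{\frac{D(Y)}n:\ n\ge1,\ X\in\cX^n\text{ is $r$-local}\Big\}.
\end{equation}

\subsection{Converse Bound: Proof of the lower bound in Theorem~\ref{thm:reduction}}

Fix an $r$-local input $X$ of length $n$ and a repair graph for it, and write $D=D(Y)$. The in-degrees may be unbounded, so many forbidden patterns could overlap in a few coordinates. The next lemma shows that such overlaps also cost capacity. For $Z\subseteq[n]$, let $Z^{(j)}$ be the set of vertices from which $Z$ can be reached in at most $j$ steps. Put $\beta=(1+r|\cX|/c)^r$.

\begin{lemma}\label{lem:count}
Let $Z\subseteq[n]$.
\begin{enumerate}
\item[(i)] Suppose that $S_1,\dots,S_\nu$ are disjoint and that, conditioned on any value of $X_Z$, the input obeys a pattern of $\cF$ on each of them. Then $c\nu\le D+|Z|\log|\cX|$.
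\item[(ii)] $|Z^{(j)}|+D\le\beta^j(|Z|+D)$ for every $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:channel}(b) to the conditional laws. By subadditivity of entropy, $H(Y\mid X_Z)\le n\log|\cY|-c\nu$. Since $H(Y)\le H(X_Z)+H(Y\mid X_Z)$, part (i) follows.

For (ii) it suffices to treat $j=1$. Start with $Z_0=Z$. Given $Z_i$, consider the sets $\cR_v\setminus Z_i$ for $v\in Z^{(1)}\setminus Z_i$. Each has at most $r$ elements, because $v$ has an out-neighbor in $Z$. Conditioned on $X_{Z_i}$, the input obeys a short star on each of them. Choose a maximal disjoint subfamily, and add its union to $Z_i$ to form $Z_{i+1}$. By (i),
\[
|Z_{i+1}|+D\le(1+r|\cX|/c)\,(|Z_i|+D).
\]
By maximality, each of the sets considered loses an element in this round. Thus $Z^{(1)}\subseteq Z_r$, which proves (ii).
\end{proof}

Let $B$ be the set of bad vertices. Choose a maximal disjoint family of balls of bad vertices, and let $Z$ be its union. Part (i), with no conditioning, gives $|Z|\le kD/c$. By maximality $B\subseteq Z^{(R)}$, so
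\begin{equation}\label{eq:bad}
|B|+D\le\beta^R(1+k/c)\,D .
\end{equation}

Let $\Omega$ be the set of anchors. For $1\le y\le s$ the map $g_y$ is injective on $\Omega$. Restrict it to the anchors whose images are anchors, and extend this restriction to a permutation $\sigma_y$ of $\Omega$. If $u$ and $g_{-y}(u)$ are anchors, then $g_y(g_{-y}(u))=u$, and hence $\sigma_{-y}(u)=g_{-y}(u)$. It follows that a good anchor $u$ has $\sigma_\bfy(u)=g_\bfy(u)$ for all $\bfy\in K$, so it passes the test. Therefore
\[
\delta(\cT)\,|\Omega|\le|B| ,
\]
and this is also true if $\Omega$ is empty.

Every good vertex belongs to $\Omega^{(L)}$. By Lemma~\ref{lem:count}(ii), $n\le|B|+\beta^L(|\Omega|+D)$. Multiplying by $\delta(\cT)\le1$ and using \eqref{eq:bad}, we get
\[
\delta(\cT)\,n\le|B|+\beta^L(|B|+D)\le(1+\beta^L)\beta^R(1+k/c)\,D .
\]
By \eqref{eq:gap}, this is the lower bound, with $c_0^{-1}=(1+\beta^L)\beta^R(1+k/c)$.

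If $C_n(W,r)=\capa(W)$, we may choose $X$ with $D=0$. Then $B$ is empty by \eqref{eq:bad}. So $\Omega$ is nonempty and the action above is perfect. \qed

\subsection{Achievability: Proof of the upper bound in Theorem~\ref{thm:reduction}}

Let $\sigma$ be an action on $\Omega$. We turn it into a repair graph, and then into a layout. Represent $\Z_\ell$ by $\{-s,\dots,s\}$. The vertex set is
\[
V=\Omega\times\Z_L\times\Z_\ell\times\Z_\ell\times\Z_{r-1}.
\]
The vertex $v=(\omega,\tau,x,y,z)$ has arcs to
\[
Jv=(\sigma_y(\omega),\tau+1,y,0,z),\qquad Tv=(\omega,\tau,x,y+1,z),
\]
and to its $r-2$ \emph{twins} $v_j=(\omega,\tau,x,y,z+j)$, $1\le j\le r-2$.

The number of $J$-arcs in a closed walk is a multiple of $L$. So the distance back to $v$ is at least $L-1=\ell$ from $Jv$, exactly $\ell-1\ge2$ from $Tv$, and $1$ from a twin. The notation therefore agrees with the partial maps defined earlier. We have
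\[
g_0(\omega,\tau,x,y,z)=g_y(\omega,\tau,0,0,z)=(\sigma_y(\omega),\tau,0,0,z).
\]
The anchors are the vertices with $x=y=0$, and $(\omega,\tau,x,y,z)$ is good exactly when $\sigma_y(\omega)$ passes. Hence the fraction of good vertices equals the fraction of points that pass.

\begin{lemma}\label{lem:layout}
There is a layout with $m$ slots on $V$ in which, for every $v$, the set of out-neighbors of $v$ is the unique set of at most $r$ nodes that covers $v$.
\end{lemma}

\begin{proof}
Let $O(v)=\{v,Tv,\dots,T^{\ell-1}v\}$. Define $r+2$ sets containing $v$:
\begin{gather*}
S_1(v)=O(v),\qquad S_2(v)=\{v\}\cup O(Jv),\qquad S_3(v)=\{v,Jv\}\cup O(J^2v),\\
S_4(v)=\{v,Tv\}\cup O(JTv),\qquad S_{4+j}(v)=\{v,v_j\}\quad(1\le j\le r-2).
\end{gather*}
We construct a layout with packets $(v,i)\in V\times[r+2]$ in which $(v,i)$ is held by exactly the nodes of $S_i(v)$.

Fix $i$, and consider the bipartite graph that joins the packet $(v,i)$ to the nodes of $S_i(v)$. The set $S_i(v)$ consists of the images of $v$ under at most $\ell+2$ fixed maps. Each of these maps is at most $\ell^2$-to-one, because $T$ is bijective and $J$ is at most $\ell$-to-one. So the bipartite graph has degrees at most $\Delta$, and by K\"onig's edge coloring theorem it splits into $\Delta$ matchings.

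Index the slots by pairs $(i,j)\in[r+2]\times[\Delta]$. In slot $(i,j)$, node $v$ holds the packet matched to it by the $j$th matching for $i$. If there is no such packet, it holds $(v,i')$, where $i'\ne i$ is a fixed index depending only on $i$. Each slot is filled injectively, and the holders of each packet are as required.

Every member of a set $S_i(u)$ has an out-neighbor in that set. So each node is covered by its out-neighbors. Conversely, let $U$ cover $v=(\omega,\tau,x,y,z)$, with $|U|\le r$. Then $U$ meets every $S_i(v)\setminus\{v\}$. It must consist of the $r-2$ twins, one node of $O(v)$ and one node of $O(Jv)$. It therefore misses $O(J^2v)$, whose second coordinate is $\tau+2$. It also misses $O(JTv)$, whose second and third coordinates are $\tau+1$ and $y+1$. The sets $S_3(v)$ and $S_4(v)$ now force $Jv\in U$ and $Tv\in U$.
\end{proof}

Let $V'$ be the set of good vertices. By Lemma~\ref{lem:layout}, the layout has no copy of a short star. A copy $\iota$ of the ball of a bad vertex $v$ of any digraph must send the out-neighbors of each inner vertex $i$ onto the out-neighbors of $\iota(i)$. It is then an isomorphism onto the ball of $\iota(v)$, so $\iota(v)$ is bad. Thus $V'$ contains no copy of a pattern of $\cF$.

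By Theorem~\ref{thm:channel}(a) and (c), there is an $r$-local $X\in\cX^V$ with
\[
I(X;Y)\ge I(X_{V'};Y_{V'})=|V'|\,\capa(W).
\]
Since $\capa(W)\le1$, this gives $\gap(W,r)\le1-|V'|/|V|$. Taking the infimum over actions proves the upper bound. If the action is perfect, then $V'=V$ and $C_{|V|}(W,r)=\capa(W)$. This completes the proof of Theorem~\ref{thm:reduction}. \qed

\section{General Symmetric Channels}\label{sec:final}

The results of the introduction follow by applying Theorem~\ref{thm:reduction} to suitable tests.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:reduction} to the test of Proposition~\ref{prop:AL}. Call the resulting channel $W_0$, and put $\epsilon=c_0\gamma$. Then $\capa(W_0,r)=\capa(W_0)$ if $\mathsf M$ halts, and $\capa(W_0,r)\le\capa(W_0)-\epsilon$ otherwise.

Replace the values of the functions $\Phi_u$ in \eqref{eq:W} by nearby rationals in $(-1,1)$. The new channel $W$ is symmetric and has positive rational entries. Suppose that corresponding rows of $W$ and $W_0$ are within total variation distance $\xi\le1/2$. For any input of length $n$, the two outputs can be coupled so that they differ in each coordinate with probability at most $\xi$. By Fano's inequality, the entropy of either output given the other is at most $n(h_2(\xi)+\xi\log|\cY|)$, where $h_2$ is the binary entropy function. This also bounds the difference of the two mutual informations. By Proposition~\ref{prop:multi},
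\[
|\capa(W,r)-\capa(W_0,r)|\le h_2(\xi)+\xi\log|\cY| .
\]
Choose $\xi$ so that the right side is less than $\epsilon/4$. The Shannon capacity $\capa(W_0)$ is computable, so we can find rationals with
\[
\capa(W_0)-3\epsilon/4<\theta_0<\theta_1<\capa(W_0)-\epsilon/4 .
\]
They have the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Fix a finite presentation of the group $G$ of Proposition~\ref{prop:Kh}. For a word $\bfy$ in its generators and their inverses, let $\cT_\bfy$ be the test in which a point passes when it is fixed by every relator and moved by $\bfy$.

Suppose that $\bfy=1$ in $G$. Then $\bfy$ is freely equal to a product of some number $j$ of conjugates of relators and their inverses. If a fraction $\xi$ of the points of an action fail, each relator moves at most a fraction $\xi$, so $\bfy$ moves at most a fraction $j\xi$. Hence $1-\xi\le j\xi$, and $\delta(\cT_\bfy)\ge1/(j+1)$.

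Suppose that $\bfy\ne1$ in $G$. Since $G$ is solvable, it has a F{\o}lner sequence of finite subsets $\Omega$. Left multiplication by a generator is a partial injection of $\Omega$, which we extend to a permutation. At all but a vanishing fraction of the points, $\bfy$ and the relators then act by left multiplication, and these points pass. Hence $\delta(\cT_\bfy)=0$.

By Theorem~\ref{thm:reduction}, the channel computed from $\cT_\bfy$ has gap zero if and only if $\bfy\ne1$. This proves (a).

A finitely presented residually finite group has a decidable word problem: enumerate in parallel the consequences of the relators and the homomorphisms to finite groups. So $G$ is not residually finite, and some $\bfy\ne1$ is trivial in all its finite quotients. The test $\cT_\bfy$ has defect zero and no perfect action. Theorem~\ref{thm:reduction} gives (b).

For (c), let $X$ be supported on a code of length $n$ with $(2,r)$ locality, and use the repair graph given by its groups $\cR_i$. On each group, $X$ obeys the complete digraph with all vertices inner. This pattern is the ball of a bad vertex, since $J$ is nowhere defined on it. Let $Z$ be the union of a maximal disjoint family of groups. Then $Z^{(1)}=[n]$, and Lemma~\ref{lem:count} gives
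\[
n\le\beta\,(|Z|+D(Y))\le\beta\Big(1+\frac{r+1}c\Big)D(Y).
\]
So $D(Y)/n$ is at least a positive constant independent of $n$ and $X$. By Fano's inequality, $\capa(W,r,2)<\capa(W)=\capa(W,r)$.
\end{proof}

It remains to see that locality one behaves differently.

\begin{proposition}\label{prop:one}
For every DMC $W$ and every integer $N\ge1$,
\[
0\le\capa(W,1)-\max_{n\le N}C_n(W,1)\le\frac{\log|\cX|}{N}.
\]
In particular, $\capa(W,1)$ can be computed to any accuracy from a channel with rational or algebraic transition probabilities.
\end{proposition}

\begin{proof}
Let $X$ be $1$-local, and consider the weakly connected components $S$ of its repair graph. Each $X_S$ is $1$-local. Since the out-degrees are at most one, each component has a vertex that can be reached from all its vertices, and the symbol at that vertex determines $X_S$. Therefore
\[
I(X;Y)\le\sum_SI(X_S;Y_S)\le\sum_S\min\big\{|S|\,C_{|S|}(W,1),\ \log|\cX|\big\}.
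\]
Use the first bound when $|S|\le N$ and the second when $|S|>N$, and apply Proposition~\ref{prop:multi}.
\end{proof}

\section{Conclusion}

For every locality $r\ge2$, there is no algorithm that approximates the LRC capacity of all symmetric channels to arbitrary accuracy. By Proposition~\ref{prop:multi}, every strict lower bound on this capacity is certified by a finite inner code. But the inner length needed to come within $\epsilon$ of it is not bounded by any computable function of the channel and $\epsilon$.

The construction leaves several questions open. Our channels are symmetric, but they are not constructed as additive-noise channels, and $\capa(W,r)$ may be computable for that smaller class. The hardness proof also uses repair groups that do not form local codes of distance two, so it does not decide whether $\capa(W,r,\rho)$ is computable. Finally, our alphabets are enormous and our gaps are very small. It would be interesting to know the smallest alphabet of a symmetric channel on which the two definitions of locality give different capacities, and whether $\capa(W,r)$ can always be computed to within one bit.

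\end{document}
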